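# Almost-Linear Time Approximation of the Connected Subgraph Detection SDP with Nonnegative Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the semidefinite relaxation of Aksoylar, Orecchia and Saligrama for detecting an anomalous connected subgraph of internal conductance $\gamma$. Their mirror descent method softens the connectivity constraint by a margin $\delta$ and takes $O(\log n/(\delta^2\epsilon^2))$ iterations. We give a deterministic algorithm that uses $N^{1+o(1)}/\epsilon^2$ real arithmetic operations on an input of size $N$. The bound holds however small $\gamma$ and $\delta$ are, and it covers the unsoftened relaxation $\delta=0$. The output has rank one and is exactly feasible. It loses at most an $\epsilon$ fraction of the scan statistic, plus an inverse polynomial additive term. We assume that the objective is given as a nonnegative matrix plus a Gram matrix with a nonnegative factor, and that $1/\epsilon$ and the input numbers are polynomially bounded.

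## 1. Introduction

In connected subgraph detection, each node of a network carries a measurement, and one asks whether some connected group of nodes has unusual values. An epidemic that raises case counts in adjacent counties is a typical example. The natural test maximizes a scan statistic over connected sets. This maximization is intractable in general, so convex relaxations are used in its place. This paper concerns the time needed to solve one such relaxation.

**Related work and contributions:** Qian & Saligrama (2014) described connectivity by linear matrix inequalities. Aksoylar et al. (2017) gave a semidefinite program (SDP) with a single such inequality, which they softened by a margin $\delta>0$. Their main result, Theorem 4.2 of that paper, states that mirror descent solves the softened program to additive error $\epsilon$ in $O(\log n/(\delta^2\epsilon^2))$ iterations. Their practical setting $\delta\approx\gamma^2$ gives a factor $\gamma^{-4}$. We show that approximating the original SDP can require $\delta=O(\gamma^2/n)$, and the factor is then $n^2\gamma^{-4}$.

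We know of no later work that removes this factor. Mirror prox (Nemirovski, 2004) improves the rate for such saddle point problems from quadratic to linear in $1/(\delta\epsilon)$. General interior point methods (e.g., Song & Zhang, 2026) reach high accuracy but operate on dense $n\times n$ matrices. Zhou & Chen (2016) give fast methods for a different, sparsity-based formulation. Lau et al. (2023) use flows to obtain polylogarithmic approximations for partitioning problems based on reweighted eigenvalues. Jiang et al. (2026) solve convex generalized flow with prescribed demands and loss functions, whereas in our setting both depend on the unknown solution.

We make two contributions. First, we express the SDP as a circulation with sparse side inequalities, and show how to pass from approximate solutions of this system to exactly feasible matrices. Second, we solve such systems in time $N^{1+o(1)}/\epsilon^2$. Under Assumption 2.1 below (nonnegative objective, polynomially bounded numbers), this yields an approximation scheme for the SDP whose running time does not depend on $\gamma$, $\delta$ or the maximum degree (Theorem 4.3).

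Several ingredients come from earlier work. Certifying spectral inequalities by paths or flows is classical (Diaconis & Stroock, 1991). So is splitting an M-matrix into $2\times2$ blocks (Boman et al., 2005), and Daitch & Spielman (2008) connected M-matrices with lossy flows. Our feasibility repair uses the ground state transform, or Doob transform (see Keller et al., 2018). Our solver follows the $\ell_1$ barrier approach of Chen et al. (2022), in the dual form and with the data structure of van den Brand et al. (2024). It is closest to the maximum flow algorithms of Li (2026) and Li & Wice (2026), which shift potentials along cuts until the induced flow is nearly balanced. We extend that procedure to homogeneous nonlinear side inequalities.

## 2. Connected Subgraph Detection

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes, degrees $d_i$, degree matrix $D$ and a root $r$. Write $L_{ij}=(e_i-e_j)(e_i-e_j)^\top$, and let $\Delta_n$ be the set of positive semidefinite matrices of unit trace. The symbol $\ge$ is entrywise, and $\|\cdot\|$ is the Euclidean or operator norm.

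**Scan statistics:** The score of a set $S$ is $1_S^\top C1_S/|S|$ for a symmetric matrix $C$. For elevated mean detection, $C$ is the outer product of the observation vector with itself. For correlation detection, it is an estimated covariance matrix.

**The relaxation:** Put $\lambda=\gamma^2/2$ and
$$Q(M)=\sum_{\{i,j\}\in E}M_{ij}L_{ij}-\lambda\sum_{i\in V}d_iM_{ii}L_{ri}.$$
For $\delta\ge0$ we consider
$$\max\ C\cdot M-s\quad\text{s.t.}\quad M\in\Delta_n,\ \ M\ge0,\ \ s\ge0,\ \ Q(M)+s\delta D\succeq0.\tag{1}$$
The case $\delta=0$ is relaxation (10) of Aksoylar et al. (2017). The case $\delta>0$ is their softened program (11). Their algorithm relies on $C\ge0$, and we use the following form of that condition.

**Assumption 2.1.** The objective is given as $C=C^0+XX^\top$, where $C^0\ge0$ is symmetric and $X\ge0$. The input size $N$ is $n+|E|$ plus the number of nonzero entries of $C^0$ and $X$. For a fixed constant $c\ge1$, these entries are at most $N^c$, and
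$$0<\gamma\le N^c,\qquad 0\le\delta\le N^c,\qquad N^{-c}\le\epsilon\le1.$$

For elevated mean detection with counts, $N=O(|E|)$. Running times count real arithmetic operations, comparisons and square roots. Asymptotic notation may depend on $c$.

## 3. A Flow Formulation

This section replaces the matrix inequality in (1) by a system of size $O(N)$. The proofs are in Appendix A.

### 3.1. Grounded Networks

Let $\bar G=(\bar V,\bar E)$ be $G$ with an extra node $o$ joined to every node of $V$. A vector $y\in\mathbb R^{\bar V}$ is *grounded* if $y_r=0$. Edge weights $w\ge0$ *support* a vector $b$ if
$$\mathcal E_w(y):=\sum_{\{i,j\}\in\bar E}w_{ij}(y_i-y_j)^2\ \ge\ \sum_{i\ne r}b_iy_i^2\qquad\text{for all grounded }y.$$
For $v\in\mathbb R^V_{\ge0}$ and $s\ge0$, define $w(v,s)$ and $b(v)$ by
$$w_{ij}=v_iv_j\ \ (\{i,j\}\in E),\qquad w_{oi}=s\delta d_i,\qquad b_i=\lambda d_iv_i^2,\qquad b_o=0.$$

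**Lemma 3.1.** *For a unit vector $v\ge0$ and $s\ge0$, the pair $(vv^\top,s)$ is feasible for (1) if and only if $w(v,s)$ supports $b(v)$. If $(M,s)$ is feasible and $v_i=\sqrt{M_{ii}}$, then $(vv^\top,s)$ is feasible and $v^\top Cv\ge C\cdot M$.*

The second statement is the rank-one property observed by Aksoylar et al. (2017, Theorem 3.4).

### 3.2. Expressing the Conductance Requirement by Flows

A *flow system* has a nonnegative variable $x_j$ for each arc $j$ of a strongly connected directed multigraph $H$. Loops are allowed. It also has inequalities $A_k(x)\le R_k(x)$. Each $A_k$ is a linear form with nonnegative coefficients, and each $R_k$ is either such a form or a geometric mean $\sqrt{x_ix_{i'}}$. The *size* of the system is the number of arcs plus the number of occurrences of variables.

A *solution with surplus $\eta$* is a nonzero circulation $x\ge0$ with $(1+\eta)A_k(x)\le R_k(x)$ for all $k$. A *$\theta$-approximate solution* is a nonzero circulation $x\ge0$ with $A_k(x)\le R_k(x)+\theta\|x\|_\infty$ for all $k$.

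For a target value $\alpha\ge0$, we define a flow system $\mathcal F(\alpha)$ on the node set $\bar V$. Each orientation $a$ of an edge of $\bar G$ that does not enter $r$ is an arc with variable $f_a$. Each $i\ne r$ also has a return arc $(i,r)$ with variable $\phi_i$. Flow conservation thus says that $\phi_i$ is the net inflow of $f$ at $i$. All other variables are loops at $r$. The first group of inequalities is
$$\sum_{a\text{ orients }\{i,j\}}(f_a+g_a)\le\sqrt{p_ip_j}\quad(\{i,j\}\in E),\qquad \sum_{a\text{ orients }\{o,i\}}(f_a+g_a)\le\delta d_is\quad(i\in V),\tag{2}$$
$$f_a\le\sqrt{g_a\ell_a}\qquad(a\text{ not leaving }r),\tag{3}$$
$$\lambda d_ip_i+\sum_{a\text{ leaves }i}\ell_a\le\phi_i\qquad(i\ne r).\tag{4}$$
The variables $g_a,\ell_a$ are omitted for arcs leaving $r$, and the term $\lambda d_ip_i$ is omitted for $i=o$. The second group encodes the objective. It has variables $u_{ij}$ and $u'_{ik}$ for the nonzero entries of $C^0$ and $X$, and $t_k$ for the nonzero columns of $X$:
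$$u_{ij}\le\sqrt{p_ip_j},\qquad u'_{ik}\le\sqrt{p_it_k},\qquad t_k\le\sum_iX_{ik}u'_{ik},\tag{5}$$
$$\alpha\sum_{i\in V}p_i+s\le\sum_{i,j}C^0_{ij}u_{ij}+\sum_kt_k.\tag{6}$$
The system has size $O(N)$, and each variable occurs at most twice on left-hand sides.

The variable $p_i$ stands for $M_{ii}$. The root must supply each node with $\lambda d_ip_i$ units of flow. Sending flow along an arc costs a further $\ell_a$ units at its tail, and this cost grows as the unused capacity $g_a$ shrinks. Such a flow certifies the matrix inequality.

**Theorem 3.2.** *There is an absolute constant $c_1$ with the following property. Let $U\ge N$ bound the coefficients of $\mathcal F(\alpha)$, and suppose that $\xi=U^{c_1}\theta\le1$. Then every $\theta$-approximate solution has $P=\sum_ip_i>0$. With $v_i=\sqrt{p_i/P}$ and $s'=s/P$, the weights $w(v,s')$ support $b(v)-\xi\mathbf 1$, and $v^\top Cv-s'\ge\alpha-\xi$.*

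### 3.3. From Approximate to Exact Feasibility

Our solver needs a solution with positive surplus to exist, but an optimal matrix may satisfy its constraint tightly. We create surplus by making the matrix decay slightly faster away from the root. The surplus obtained is independent of $\gamma$ and $\delta$, and this is why the running time is independent of them.

**Theorem 3.3.** *Let $(vv^\top,s)$ be feasible for (1) with $v\ge0$, and let $0<\kappa\le1$. There is a vector $v'$ with*
$$v_i\left(\frac{\kappa v_i}{8n}\right)^{\kappa}\le v'_i\le v_i\qquad(i\in V)$$
*such that $\mathcal F(\alpha)$ has a solution with surplus $\kappa/20$ whenever $0\le\alpha\le(1-\kappa)\,v'^\top Cv'-s$.*

The additive violation left by Theorem 3.2 can be removed with one Laplacian solve.

**Theorem 3.4.** *Let $v\ge0$ be a unit vector and $s\ge0$. Suppose that $w(v,s)$ supports $b(v)-\xi\mathbf 1$, where $N^{-O(1)}\le\xi\le1$ and $s\delta\le N^{O(1)}$. In deterministic time $N^{1+o(1)}$ one can find $0\le\tilde v\le v$ such that $w(\tilde v,s)$ supports $b(\tilde v)$ and $\|v-\tilde v\|^2\le18n\xi/\lambda$.*

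## 4. Barrier Descent on Flow Systems

We solve a flow system by decreasing a barrier function of its dual variables, which we represent as node potentials. Each step raises the potentials on one side of a cut. The cuts are supplied by the following result of van den Brand et al. (2024, Definition 5.2 and Theorem 5.4). We state it as in Li & Wice (2026, Section 4.1), with detection threshold 1.

**Theorem 4.1** (Dynamic minimum ratio cuts). *Consider an undirected multigraph with $O(N)$ nodes and edges, edge weights $W_e\in[N^{-O(1)},N^{O(1)}]$, a polynomially bounded node vector $\Gamma\perp\mathbf 1$, and node potentials $\pi$. For some $\chi=N^{o(1)}$, a deterministic data structure does the following.*

1. *It supports inserting or deleting an edge, moving an amount of $\Gamma$ between two nodes, and reading a potential.*
2. *It maintains numbers $\hat\Gamma\le0<\hat W$ and an implicit node set $S$ with $\Gamma(S)=\hat\Gamma$, $W(\partial S)\le\hat W$ and $\hat\Gamma/\hat W\le\chi^{-1}\min_T\Gamma(T)/W(\partial T)$.*
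3. *A toggle adds $1/\hat W$ to $\pi$ on $S$. It reports a set of edges that includes every $e=\{i,j\}$ for which $W_e(\pi_i-\pi_j)$ has changed by at least 1 since $e$ was last inserted or reported.*

*Any $t$ operations take total time $(N+t)N^{o(1)}$ and report at most $tN^{o(1)}$ edges.*

When no cut decreases the barrier appreciably, its derivatives give a nearly feasible primal point. Weak duality keeps this point away from zero. Appendix B proves the resulting guarantee and the other results of this section.

**Theorem 4.2.** *Consider a flow system of size $O(N)$ with coefficients at most $N^{O(1)}$, in which each variable occurs at most twice on left-hand sides. Let $\eta,\theta\in[N^{-O(1)},1]$. A deterministic algorithm running in time $N^{1+o(1)}/\eta^2$ either reports failure or returns the loop variables of a $\theta$-approximate solution. It does not fail if a solution with surplus $\eta$ exists.*

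Algorithm 1 combines this solver with a binary search on the target value. Its parameters $\bar\alpha=N^{O(1)}$, $\kappa=\Theta(\epsilon/\log N)$ and $\theta=N^{-O(1)}$ are fixed in Appendix B.2.

**Algorithm 1** Flow algorithm for program (1)

```
Input: G, r, C, γ, δ, ε
λ ← max{γ²/2, ε²/(400n³)}
lo ← 0,  hi ← ᾱ,  (v̂, ŝ) ← (e_r, 0)
while hi − lo > N^(−c)/3 do
    α ← (lo + hi)/2
    run Theorem 4.2 on F(α) with η = κ/20 and tolerance θ
    if it fails then
        hi ← α
    else
        form (v, s′) as in Theorem 3.2
        compute ṽ from (v, s′) by Theorem 3.4
        (v̂, ŝ) ← (ṽ/‖ṽ‖, s′/‖ṽ‖²),  lo ← α
end while
Output: v̂, ŝ
```

**Theorem 4.3** (Main result). *Under Assumption 2.1, Algorithm 1 runs in deterministic time $N^{1+o(1)}/\epsilon^2$. The pair $(\hat v\hat v^\top,\hat s)$ is feasible for (1), and every feasible pair $(M,s)$ satisfies*
$$\hat v^\top C\hat v-\hat s\ \ge\ (1-\epsilon)\,C\cdot M-s-N^{-c}.$$
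*In particular, for $\delta=0$ we have $Q(\hat v\hat v^\top)\succeq0$ and $\hat v^\top C\hat v\ge(1-\epsilon)\mathrm{OPT}-N^{-c}$, where $\mathrm{OPT}$ is the value of (1).*

When $\|C\|\le1$, the error is at most $2\epsilon$. We then have the additive guarantee of Aksoylar et al. (2017) without the factor $\delta^{-2}$. For larger $C$, an additive guarantee costs a factor $\|C\|^2$, while the relative guarantee costs nothing extra. For $\delta=0$, the output meets the exact hypothesis of their Theorem 3.3, so its support is connected.

**The role of the margin $\delta$:** The softened program can be far from the original one unless $\delta$ decreases with $n$.

**Proposition 4.4.** *Let $k\ge4/\gamma$ be an integer. There are a rooted tree with $3k+1$ nodes and a rank-one matrix $C\ge0$ with $\|C\|=1$ such that the value of (1) is at most $1/8$ for $\delta=0$, and at least $1/2$ for every $\delta\ge4\gamma^2/k$.*

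On these trees, any margin small enough to approximate the original relaxation makes the mirror descent bound at least of order $n^2\log n/(\gamma^4\epsilon^2)$ iterations. Algorithm 1 takes total time $n^{1+o(1)}/\epsilon^2$.

**Future work:** Our result is asymptotic, and we report no experiments. The subpolynomial factor in Theorem 4.1 is large, so a practical version would need a simpler way to find cuts. We do not treat objectives with negative entries or rounding to integral sets. We also leave open whether the dependence on $\epsilon$ can be improved.

## Appendix A. Proofs for Section 3

We use the standard fact that a positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Since $\bar G$ has maximum degree at most $n$, we also have
$$\sum_{\{i,j\}\in\bar E}(y_i-y_j)^2\le2n\|y\|^2.\tag{7}$$

### A.1. Proof of Lemma 3.1

Given $z\in\mathbb R^V$, put $y_i=z_i-z_r$ for $i\in V$ and $y_o=-z_r$. This is a bijection onto the grounded vectors, and
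$$z^\top\big(Q(vv^\top)+s\delta D\big)z=\mathcal E_{w(v,s)}(y)-\sum_{i\ne r}b_i(v)y_i^2.$$
This proves the first statement. For the second, $M\succeq0$ gives $M_{ij}\le v_iv_j$, with equality on the diagonal. Hence $Q(vv^\top)\succeq Q(M)$, and $v^\top Cv\ge C\cdot M$ because $C\ge0$. ∎

### A.2. Proof of Theorem 3.2

Scale the solution so that its largest variable is 1. Each inequality then holds up to $\theta$. All $O(1)$ exponents in this proof are absolute. Put $\bar v_i=\sqrt{p_i}$.

By (5), $t_k\le\sqrt{t_k}\,(X^\top\bar v)_k+U^{O(1)}\theta$. The arithmetic-geometric mean inequality gives $t_k\le(X^\top\bar v)_k^2+U^{O(1)}\theta$. Substituting in (6),
$$\alpha P+s\le\bar v^\top C\bar v+U^{O(1)}\theta.\tag{8}$$
As $\|C\|\le U^{O(1)}$, the variables $p,t,s$ are at most $U^{O(1)}(P+\theta)$. A bound of the same form follows in turn for $u,u'$ from (5), for $f,g$ from (2), for $\phi$ from conservation, and for $\ell$ from (4). One variable equals 1. So $P\ge U^{-O(1)}$, provided $c_1$ is large enough.

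Now let $y$ be grounded. For an arc $a=(j,i)$ with $j\ne r$, inequality (3) gives
$$\begin{aligned}f_a(y_i^2-y_j^2)&=f_a(y_i-y_j)^2+2f_ay_j(y_i-y_j)\\&\le(f_a+g_a)(y_i-y_j)^2+\ell_ay_j^2+\theta(3y_j^2+y_i^2).\end{aligned}$$
For $j=r$ the same bound holds with $g_a=\ell_a=0$, since $y_r=0$. By conservation, the left-hand sides sum to $\sum_{i\ne r}\phi_iy_i^2$. Using (2) and (7),
$$\sum_{i\ne r}\Big(\phi_i-\sum_{a\text{ leaves }i}\ell_a\Big)y_i^2\le\mathcal E_{w(\bar v,s)}(y)+6n\theta\|y\|^2.$$
By (4), the weights $w(\bar v,s)$ therefore support $b(\bar v)-7n\theta\mathbf 1$. Dividing this statement and (8) by $P$ proves the theorem. ∎

### A.3. Proof of Theorem 3.3

Write $w=w(v,s)$ and $b=b(v)$.

**A positive test function.** Let $Z$ be the set of nodes other than $r$ that are joined to $r$ by a path of edges with positive weight. Testing with the indicator of $\bar V\setminus(Z\cup\{r\})$ shows that $b$ vanishes on that set.

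Let $K$ be the principal submatrix on $Z$ of the Laplacian of $w$, and let $B=\operatorname{diag}(b)$ on $Z$. Then $K\succ0$ and $K\succeq B$. With $\sigma=\kappa/4$, the matrix $K-(1-\sigma)B\succeq\sigma K$ has a nonnegative inverse. Define
$$z=(1-\sigma)\big(K-(1-\sigma)B\big)^{-1}B\mathbf 1\ge0.$$
Put $h=1+z$ on $Z$ and $h=1$ elsewhere. Since $Kz=(1-\sigma)Bh$ on $Z$,
$$\sum_jw_{ij}(1-h_j/h_i)=(1-\sigma)b_i\qquad(i\ne r).\tag{9}$$
Outside $Z$, both sides of (9) are zero. Moreover,
$$\sigma z^\top Bz\le z^\top\big(K-(1-\sigma)B\big)z\le z^\top B\mathbf 1\le\sqrt{z^\top Bz\cdot\lambda n}.$$
Thus $z^\top Bz\le\lambda n/\sigma^2$. It follows that $v_ih_i\le1+\sqrt n/\sigma\le8n/\kappa$ for all $i\in V$.

**Increasing the decay.** Put $\rho_i=h_i^{-\kappa}\le1$ and
$$v_i'=\rho_iv_i,\qquad w'_{ij}=\rho_i\rho_jw_{ij},\qquad h_i'=h_i^{1+\kappa}.$$
The vector $v'$ satisfies the stated bounds, and $w'\le w(v',s)$. Convexity gives $\tau^{-\kappa}-\tau\ge(1+\kappa)(1-\tau)$ for $\tau>0$. Taking $\tau=h_j/h_i$ and using (9), we get, for $i\ne r$,
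$$\sum_jw'_{ij}\Big(1-\frac{h_j'}{h_i'}\Big)=\rho_i^2\sum_jw_{ij}\left(\Big(\frac{h_j}{h_i}\Big)^{-\kappa}-\frac{h_j}{h_i}\right)\ge(1+\kappa)(1-\sigma)\rho_i^2b_i\ge\Big(1+\frac\kappa2\Big)b_i(v').\tag{10}$$

**The flow.** For each edge with $h_j'<h_i'$, give the arc $a=(j,i)$ the values
$$f_a=w'_{ij}\Big(1-\frac{h'_j}{h'_i}\Big),\qquad g_a=w'_{ij}\frac{h'_j}{h'_i},\qquad\ell_a=w'_{ij}\frac{(h'_i-h'_j)^2}{h'_ih'_j},$$
omitting the last two if $j=r$. No such arc enters $r$, because $h'\ge1=h'_r$. Give the remaining orientations the value zero, and let $\phi_i$ be the net inflow of $f$ at $i$.

These formulas satisfy $f_a+g_a=w'_{ij}$, $f_a=\sqrt{g_a\ell_a}$ and $f_a+\ell_a=w'_{ij}(h'_i/h'_j-1)$. By the last identity, $\phi_i-\sum_{a\text{ leaves }i}\ell_a$ equals the left-hand side of (10). In particular, $\phi\ge0$.

Let $\mu=1+\kappa/20$, so that $\mu^5\le1+\kappa/2$. Set $p_i=v_i'^2$, and replace $(f,\phi,g,\ell)$ by
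$$(\mu^{-4}f,\ \mu^{-4}\phi,\ \mu^{-1}g,\ \mu^{-5}\ell).$$
Conservation is preserved. Inequalities (2) and (3) now hold with their left-hand sides multiplied by $\mu$. By (10), so does (4).

**The objective.** Set
$$u_{ij}=\mu^{-1}v_i'v_j',\qquad t_k=\mu^{-4}(X^\top v')_k^2,\qquad u'_{ik}=\mu^{-1}v_i'\sqrt{t_k}.$$
Then (5) holds with the factor $\mu$. The right-hand side of (6) is at least $\mu^{-4}v'^\top Cv'$. Its left-hand side is at most $\alpha+s\le(1-\kappa)v'^\top Cv'\le\mu^{-5}v'^\top Cv'$. Finally, $p\ne0$. ∎

### A.4. Proof of Theorem 3.4

Obtain $w$ from $w(v,s)$ by setting all weights below $\xi/(2n)$ to zero. By (7), $w$ supports $b(v)-\xi'\mathbf 1$ with $\xi'=2\xi$. Let $K$ be the Laplacian of $w$ with the row and column of $r$ removed. The $n\times n$ matrix $J=K+\xi'I$ satisfies
$$J\succeq\operatorname{diag}(b(v)),\qquad J^{-1}\ge0,\qquad J\mathbf 1\ge\xi'\mathbf 1.$$

A Laplacian system with $O(N)$ edges and weights in $[N^{-O(1)},N^{O(1)}]$ can be solved deterministically, to relative error $\zeta$ in the energy norm, in time $N^{1+o(1)}\log(1/\zeta)$ (Chuzhoy et al., 2020, Corollary 6.9). The matrix $J$ arises from such a Laplacian by grounding $r$, and its condition number is $N^{O(1)}$. Solving $Jz=2\xi'\mathbf 1$ with a sufficiently small $\zeta=N^{-O(1)}$ gives a vector $z$ with
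$$\xi'\mathbf 1\le Jz\le3\xi'\mathbf 1.$$
It follows that $0\le z\le3\cdot\mathbf 1$ and $z^\top Jz\le9n\xi'$. Put $z_r=0$, $\rho_i=\max\{1-z_i,0\}$ and $\tilde v_i=\rho_iv_i$. Then
$$\lambda\|v-\tilde v\|^2\le\sum_{i\ne r}b_i(v)z_i^2\le z^\top Jz\le18n\xi.$$

For $i\ne r$ with $\rho_i>0$, the bound $\rho_j\ge1-z_j$ gives
$$\sum_jw_{ij}(\rho_i-\rho_j)\le-(Kz)_i\le-\xi'\rho_i.\tag{11}$$
Let $y$ be grounded, and let $\rho y$ denote the entrywise product. Multiply the identity
$$\rho_i\rho_j(y_i-y_j)^2=(\rho_iy_i-\rho_jy_j)^2-(\rho_i-\rho_j)(\rho_iy_i^2-\rho_jy_j^2)$$
by $w_{ij}$ and sum over the edges. By (11),
$$\sum_{\{i,j\}\in\bar E}\rho_i\rho_jw_{ij}(y_i-y_j)^2\ge\mathcal E_w(\rho y)+\xi'\|\rho y\|^2\ge\sum_{i\ne r}b_i(\tilde v)y_i^2.$$
The weights $\rho_i\rho_jw_{ij}$ are at most $w(\tilde v,s)$, so $w(\tilde v,s)$ supports $b(\tilde v)$. ∎

## Appendix B. Proofs for Section 4

### B.1. Proof of Theorem 4.2

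Let $U=N^{O(1)}$, $U\ge1$, bound the coefficients.

**Step 1: Bounding the occurrences.** We add loop variables arranged in balanced binary trees of depth $O(\log N)$.

- A variable with several right-hand occurrences becomes the root of a tree of copies, each constrained to be at most its parent. Each occurrence is replaced by its own leaf.
- A long right-hand sum is replaced by a tree of partial sums, each constrained to be at most the sum of its two children.
- A long left-hand sum is replaced by a tree of partial sums, each constrained to be at least the sum of its two children.

The new system has size $O(N)$. Every variable occurs at most four times, and every inequality contains at most four occurrences.

Take a solution of the old system with surplus $\eta$, and extend it so that every tree inequality has surplus exactly $\eta'$. Each side of an old inequality changes by a factor of at most $(1+\eta')^{O(\log N)}$. So the new system has a solution with surplus $\eta'$ for a suitable $\eta'=\Theta(\eta/\log N)$.

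Conversely, take a $\theta'$-approximate solution of the new system with largest variable 1, and let $x$ be its restriction to the old variables. Add up the tree inequalities. Up to an error $N^{O(1)}\sqrt{\theta'}$, each copy of $x_j$ is at most $x_j$. Up to the same error, $A_k(x)$ and all partial sums belonging to inequality $k$ are at most $R_k(x)$. Hence
$$1\le O(NU)\|x\|_\infty+N^{O(1)}\sqrt{\theta'}.$$
For a sufficiently small $\theta'=N^{-O(1)}$, it follows that $\|x\|_\infty=\Omega(1/(NU))$ and that $x$ is $\theta$-approximate. It therefore suffices to treat the new system, whose parameters we again call $\eta$ and $\theta$.

**Step 2: The barrier.** Put
$$\tilde A_k=(1+\eta)A_k,\qquad\Lambda=5U,\qquad\tau=\frac{\theta^2}{16\Lambda},\qquad q=\frac\eta{10}.$$
Give each linear inequality one multiplier $\nu_k$. Give each inequality with $R_k=\sqrt{x_ix_{i'}}$ two multipliers $\nu_k,\nu_k'$.

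Form a graph $\hat H$ from $H$ by deleting the loops and adding, for each multiplier, a new node and an arc to it from a fixed node $r$ of $H$. For potentials $\pi$ on $\hat H$, let $z_e$ be the potential of the head of $e$ minus that of its tail. We call these numbers *coordinates*. The value of a multiplier is the coordinate of its arc. For a loop $j$, put $z_j=0$.

Define $\sigma_j$ by the following identity of linear forms in $x$:
$$\begin{aligned}\sum_j\sigma_jx_j=\sum_j(\Lambda+z_j)x_j&+\sum_{k\text{ linear}}\nu_k\big(\tilde A_k(x)-R_k(x)\big)\\&+\sum_{k:\,R_k=\sqrt{x_ix_{i'}}}\Big(2\sqrt{\nu_k\nu'_k}\,\tilde A_k(x)-\nu_kx_i-\nu_k'x_{i'}\Big).\end{aligned}\tag{12}$$
Call $\pi$ *interior* if all multipliers and all $\sigma_j$ are positive. With $\psi(t)=1/t-\log t$, define
$$\Phi=\sum_j\psi(\sigma_j)+\sum_{\text{multipliers }\nu}\big(\psi(\nu)+\tau\nu\big),\qquad x_j(\pi)=-\psi'(\sigma_j)=\sigma_j^{-1}+\sigma_j^{-2}.$$

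Suppose that $x^*$ is a solution with surplus $\eta$, and substitute it in (12). We have $\sum_jz_jx_j^*=0$ because $x^*$ is a circulation. The terms indexed by $k$ are nonpositive, by the arithmetic-geometric mean inequality in the nonlinear case. Thus some $\sigma_j$ is at most $\Lambda$. So if such an $x^*$ exists,
$$\|x(\pi)\|_\infty\ge1/\Lambda\quad\text{at every interior point.}\tag{13}$$

We start with potential 0 on $H$ and all multipliers equal to 1. Then every $\sigma_j\ge1$, and the initial value satisfies $\Phi_0\le O(N)$.

Consider any interior point with $\Phi\le\Phi_0$, and let $Y$ be the maximum of 1 and the multipliers. We have $|\sigma_j-z_j|=O(UY)$, so $z_j\ge-O(UY)$ on every arc of $H$. Each arc lies on a directed cycle, along which the $z_j$ sum to zero. Hence $\sigma_j=O(NUY)$, and
$$\Phi\ge\tau(Y-1)-O(N\log(NUY)).$$
This forces $Y\le N^{O(1)}$. Each summand of $\Phi$ is then at least $-O(\log N)$, and therefore at most $O(N\log N)$. Since $\psi(t)\ge1/t$ for $t\le1$, we conclude that
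$$\Phi\ge-O(N\log N),\qquad\text{and all }\sigma_j\text{ and all multipliers lie in }[N^{-O(1)},N^{O(1)}].\tag{14}$$

**Step 3: Local stability.** Write $\Phi=\sum_t\Phi_t$, with one term for each $j$ and one for each multiplier. Each term depends on $O(1)$ coordinates, and each coordinate appears in $O(1)$ terms.

Each $\sigma_j$ consists of $\Lambda$, the monomial $z_j$, and one monomial for each occurrence of $x_j$. The latter are multiples of a multiplier or of some $\sqrt{\nu_k\nu'_k}$. Let $D_{je}$ be the sum of the absolute values of the derivatives of all these monomials with respect to $z_e$. For a coordinate $e$ of a term $t$, define
$$W_{te}=\begin{cases}x_j(\pi)&\text{if }\Phi_t=\psi(\sigma_j)\text{ and }e=j,\\ x_j(\pi)D_{je}+1/z_e&\text{if }\Phi_t=\psi(\sigma_j)\text{ and }z_e\text{ is a multiplier},\\ |\psi'(z_e)|+\tau&\text{if }\Phi_t=\psi(z_e)+\tau z_e.\end{cases}$$
Put $W_e=\sum_tW_{te}$. We claim that an absolute constant $c_2$ has the following property.

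> **(S)** Let $z$ be interior. Suppose that $W_{te}(z)|z_e'-z_e|\le\omega\le1/c_2$ for all coordinates $e$ of $t$. Then $z'$ lies in the domain of $\Phi_t$. Moreover, $\partial_e\Phi_t$ and $W_{te}$ each change by at most $c_2\omega W_{te}(z)$ between $z$ and $z'$.

To prove this, note that $W_{te}\ge1/z_e$ for multipliers. So each multiplier of $t$ changes by a factor $1\pm\omega$. Along the segment from $z$ to $z'$, each derivative of a monomial then changes by a factor $1\pm O(\omega)$. If $\Phi_t=\psi(\sigma_j)$, it follows that
$$|\sigma_j(z')-\sigma_j(z)|\le2\sum_eD_{je}|z'_e-z_e|\le O(\omega)/x_j\le O(\omega)\sigma_j(z).$$
Thus $\sigma_j$ stays positive, and $x_j$ changes by a factor $1\pm O(\omega)$. For either kind of term, $\partial_e\Phi_t$ and $W_{te}$ are signed sums of quantities that change by factors $1\pm O(\omega)$. The absolute values of these quantities sum to at most $W_{te}$. This proves (S).

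**Step 4: The descent.** Let $\beta=q/(24c_2\chi)$. Each term $t$ stores a snapshot $z^{(t)}$ of its coordinates, initially the starting point. Let $\bar W_{te}$ and $\bar\partial_{te}$ be $W_{te}$ and $\partial_e\Phi_t$ evaluated at the snapshot. Put $\bar W_e=\sum_t\bar W_{te}$ and $\bar\partial_e=\sum_t\bar\partial_{te}$.

Apply Theorem 4.1 to $\hat H$, with weights $\bar W$ and stored potentials $\pi/\beta$. The node vector $\bar\Gamma$ receives $\bar\partial_e$ at the head of each arc $e$ and $-\bar\partial_e$ at its tail. Toggle as long as $\hat\Gamma/\hat W\le-q/(2\chi)$. Each toggle changes the coordinates by a vector $\Delta$ with
$$\sum_e\bar W_e|\Delta_e|\le\beta,\qquad\sum_e\bar\partial_e\Delta_e\le-\frac{\beta q}{2\chi}.\tag{15}$$

Whenever an edge $e$ is reported or reinserted, inspect the terms that contain it. If $\bar W_{te}|z_e-z_e^{(t)}|>\beta$, *refresh* $t$. This means taking a new snapshot, updating $\bar\Gamma$, and reinserting all edges of $t$ with their new weights. Finish all inspections before the next toggle.

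Let $\hat z_e$ be the value of $z_e$ when $e$ was last inserted or reported. Once the inspections are finished,
$$\bar W_e|z_e-\hat z_e|\le\beta\qquad\text{and}\qquad\bar W_{te}|\hat z_e-z_e^{(t)}|\le\beta.$$
The first bound is the reporting guarantee, and the second is enforced by the inspections. By (15), we have $\bar W_{te}|z_e-z_e^{(t)}|\le3\beta$ along the whole segment traversed by the next toggle. By (S), this segment is interior, and on it
$$|\partial_e\Phi-\bar\partial_e|\le\frac q{8\chi}\bar W_e,\qquad|W_e-\bar W_e|\le\frac q{8\chi}\bar W_e.\tag{16}$$
The same bounds hold at the final point.

By (15) and (16), each toggle decreases $\Phi$ by at least $\beta q/(4\chi)$. So (14) applies throughout. The weights and node vector are therefore in the range required by Theorem 4.1, and the number of toggles is
$$O(\chi^2q^{-2}N\log N)=N^{1+o(1)}/\eta^2.$$

Before a term $t$ is refreshed, the quantity $\sum_e\bar W_{te}|\Delta_e|$, accumulated since its previous snapshot, must exceed $\beta$. By (15), one toggle adds at most $\beta$ to these quantities over all terms together. So there are no more refreshes than toggles. A refresh or a reported edge costs $O(1)$ operations, and the total time is $N^{1+o(1)}/\eta^2$.

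**Step 5: The output.** At termination, every node set $T$ has $\bar\Gamma(T)\ge-\frac q2\bar W(\partial T)$. Let $\Gamma$ be the true gradient of $\Phi$ with respect to $\pi$. By (16),
$$\Gamma(T)\ge-\tfrac{5q}8\bar W(\partial T)\ge-qW(\partial T).\tag{17}$$
Put $x=x(\pi)$. Report failure if $\|x\|_\infty<1/\Lambda$. By (13), this cannot happen when a solution with surplus $\eta$ exists. Otherwise return the loop variables of $x$. It remains to show that they belong to a $\theta$-approximate solution.

For the arc $e$ of the multiplier of a linear inequality,
$$\partial_e\Phi=R_k(x)+\tau-\tilde A_k(x)-|\psi'(\nu_k)|,\qquad W_e\le R_k(x)+\tau+\tilde A_k(x)+5|\psi'(\nu_k)|.$$
Apply (17) to the head of $e$ alone. As $5q\le1$, we get
$$(1-q)\tilde A_k(x)\le(1+q)(R_k(x)+\tau).$$
For $R_k=\sqrt{x_ix_{i'}}$, the same computation gives
$$(1-q)\sqrt{\nu_k'/\nu_k}\,\tilde A_k(x)\le(1+q)(x_i+\tau),\qquad(1-q)\sqrt{\nu_k/\nu'_k}\,\tilde A_k(x)\le(1+q)(x_{i'}+\tau).$$
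Take the geometric mean of these two bounds. Since $\tau\le\theta^2\|x\|_\infty/16$,
$$\sqrt{(x_i+\tau)(x_{i'}+\tau)}\le R_k(x)+\sqrt{3\tau\|x\|_\infty}\le R_k(x)+\tfrac\theta2\|x\|_\infty.$$
So inequalities of both kinds satisfy
$$(1-q)(1+\eta)A_k(x)\le(1+q)\big(R_k(x)+\tfrac\theta2\|x\|_\infty\big).\tag{18}$$

Next apply (17) to a node set $T$ of $H$, placing the multiplier nodes on the side of $r$. On the non-loop arcs of $H$ we have $\partial_j\Phi=-x_j$ and $W_j=x_j$. Therefore
$$(1-q)\sum_{j\text{ enters }T}x_j\le(1+q)\sum_{j\text{ leaves }T}x_j.$$
By the circulation theorem of Hoffman (1960), these inequalities imply that there is a circulation $x'$ with $(1-q)x\le x'\le(1+q)x$. We may take $x'=x$ on loops, so $x'$ need not be computed. Since $(1+q)^2\le(1-q)^2(1+\eta)$, inequality (18) gives
$$A_k(x')\le(1+q)A_k(x)\le(1-q)\big(R_k(x)+\tfrac\theta2\|x\|_\infty\big)\le R_k(x')+\theta\|x'\|_\infty.$$
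Thus $x'$ is a $\theta$-approximate solution. ∎

### B.2. Proof of Theorem 4.3

Fix a feasible pair $(M,s)$, and let $v$ be the unit vector given by Lemma 3.1.

**Very small $\gamma$.** Suppose that the algorithm raises $\lambda$ to $\epsilon^2/(400n^3)$. This only strengthens the constraint, so a pair feasible for the new value is feasible for the original one. Let $v^+=v+\epsilon\mathbf 1/(10\sqrt n)$. Then $\|v^+\|\le1+\epsilon/10\le2$, and $w=w(v^+,0)$ is at least $\epsilon^2/(100n)$ on every edge of $G$.

For grounded $y$ and $i\in V$, the Cauchy–Schwarz inequality along a path from $r$ gives $y_i^2\le100n^2\epsilon^{-2}\mathcal E_w(y)$. Since $\sum_id_i(v^+_i)^2\le4n$, the weights $w$ support $b(v^+)$ for the new $\lambda$. We then replace $v$ by $v^+/\|v^+\|$.

Whether or not $\lambda$ was raised, we now have $\lambda\ge N^{-O(1)}$ and a feasible pair $(vv^\top,s)$ with $v^\top Cv\ge(1-\epsilon/5)\,C\cdot M$.

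**Parameters.** Let $\bar\alpha=1+\mathbf 1^\top C\mathbf 1$, so that $\|C\|\le\bar\alpha\le N^{O(1)}$. Let $U=N^{O(1)}$, $U\ge N$, bound the coefficients of $\mathcal F(\alpha)$ for all $\alpha\le\bar\alpha$. Put $\zeta=N^{-c}/(6\sqrt n\,\bar\alpha)$. Choose $\kappa=\epsilon/(c'\log N)$, with the constant $c'$ large enough that
$$\kappa\le\epsilon/10\qquad\text{and}\qquad\kappa\log\frac{8n}{\kappa\zeta}\le\epsilon/10.$$
Choose $\theta=N^{-O(1)}$ so that $\xi=U^{c_1}\theta$ and $\omega=\sqrt{18n\xi/\lambda}$ satisfy $4(\xi+2\omega\bar\alpha)\le N^{-c}/3$. In particular, $\xi\le1$ and $\omega\le1/2$.

**Targets that do not fail.** Let $v'$ be given by Theorem 3.3, and let $v''$ be $v$ with its entries below $\zeta$ set to zero. Then $v'\ge(1-\epsilon/10)v''$ and
$$v''^\top Cv''\ge v^\top Cv-2\zeta\sqrt n\,\|C\|\ge v^\top Cv-N^{-c}/3.$$
As $C\ge0$, it follows that $(1-\kappa)v'^\top Cv'\ge(1-\epsilon)\,C\cdot M-N^{-c}/3$. By Theorems 3.3 and 4.2, the solver does not fail for
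$$0\le\alpha\le\alpha^*:=(1-\epsilon)\,C\cdot M-s-N^{-c}/3.$$
Hence $\mathrm{hi}\ge\alpha^*$ throughout the search.

**Successful runs.** Suppose that the solver does not fail at $\alpha$. Theorem 3.2 gives $s'\le\|C\|+1$, so Theorem 3.4 applies, and $1/2\le\|\tilde v\|\le1$. Passing from $(\tilde v,s')$ to $(\hat v,\hat s)$ scales $w$ and $b$ by the same factor. So $(\hat v\hat v^\top,\hat s)$ is feasible by Lemma 3.1. Its value is
$$\frac{\tilde v^\top C\tilde v-s'}{\|\tilde v\|^2}\ge\frac{\alpha-\xi-2\omega\|C\|}{\|\tilde v\|^2}\ge\alpha-N^{-c}/3.$$

The initial pair $(e_re_r^\top,0)$ is feasible and has nonnegative value. The stored pair is therefore always feasible, with value at least $\mathrm{lo}-N^{-c}/3$. At termination, its value is at least $\alpha^*-2N^{-c}/3$, which is the claimed bound. The search has $O(\log N)$ rounds, each taking time $N^{1+o(1)}/\epsilon^2$. ∎

### B.3. Proof of Proposition 4.4

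Attach to $r$ a set of $k$ leaves and a path $r,1,2,\dots,2k$. Let $S=\{k+1,\dots,2k\}$ and $C=1_S1_S^\top/k$.

Suppose that $M$ is feasible for $\delta=0$. Test $Q(M)\succeq0$ with $z_i=i$ on the path and $z=0$ on the root and its leaves. The entries of $M$ on the path edges sum to at most $\operatorname{tr}M=1$. So $\lambda k^2\sum_{i\in S}M_{ii}\le1$, and
$$C\cdot M\le\sum_{i\in S}M_{ii}\le\frac2{\gamma^2k^2}\le\frac18.$$

For $\delta>0$, take $M=C$. Since $d_i\le2$ on $S$ and $d_r\ge k$, every $z$ satisfies
$$\sum_id_iM_{ii}(z_i-z_r)^2\le\frac2k\sum_{i\in S}d_iz_i^2+4z_r^2\le\frac4k\,z^\top Dz.$$
Thus $s=2\gamma^2/(k\delta)$ is feasible. The value $1-s$ is at least $1/2$ when $\delta\ge4\gamma^2/k$. ∎
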